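# Regularized particle filters for stochastic chemical oscillators can have too many particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized particle filter (RPF) for a large reaction network makes two approximations. It simulates a reduced model that omits intrinsic noise, and it perturbs the parameters with artificial noise whose variance is inversely proportional to the particle number $M$. The filter is known to converge at each fixed time when the system size $N$, and then $M$, tend to infinity. We ask how the two approximations interact on a long record. For an oscillating network with one unknown rate constant, we prove that the artificial noise can replace the omitted noise. With $M$ a small multiple of $N^2$, the filter has mean squared error of order $N^{-1/2}$ up to time $N^{2-\epsilon}$, although the oscillator forgets its phase by time $N$. No filter has an error of smaller order. Adding particles destroys this accuracy: the rate is lost when $M\gg N^2\log^2N$, and the error does not even vanish when $M\ge N^4$. A floor on the artificial noise restores the optimal rate on every polynomial horizon.

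## 1. Introduction

Time-lapse microscopy follows a few reporters in a living cell, and the remaining species and rate constants must be inferred from these readings. Particle filters do this by simulating many copies of the network. When molecules are abundant, exact simulation is expensive, so a reduced model is simulated instead. Unknown constants raise a second difficulty, because resampling removes their diversity. The usual remedy is to perturb them after each observation [2, 3].

Fang, Gupta and Khammash [1] combined these two devices. Their RPF uses the large-system limit of the network, together with parameter noise of variance proportional to $1/M$. They proved convergence at each fixed time as first $N\to\infty$ and then $M\to\infty$. In their analysis, model reduction and artificial noise are separate sources of error.

On a long record the two are linked. The reduction removes noise that the cell has, and the regularization adds noise that the cell does not have. Can the second stand in for the first? If it can, then adding particles weakens the noise on which the filter depends, and may do harm.

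We study this question for oscillators. Their phase diffuses with variance of order $1/N$ per unit time [4, 5], while the phase of the reduced model does not diffuse at all. For horizons $T=N^\tau$ with $1<\tau<2$, we find the following behaviour of the RPF of [1].

| Particle number | Mean squared state error |
|---|---|
| $1\ll M\ll N^2$ | at least of order $M^{-1/4}$, with equality when $M\ge T^{1+\epsilon}$ |
| $M=c_0N^2$ | of order $N^{-1/2}$, which no filter can improve |
| $N^2\log^2N\ll M\le N^4$ | at least of order $M^{1/4}/N$ |
| $M\ge N^4$, or no artificial noise | bounded away from zero |

The underlying trade-off is classical for linear filters. A Kalman filter with too little process noise diverges [7], and the bandwidth of a phase-locked loop balances measurement noise against phase drift [8]. Artificial parameter evolution has been used with deterministic dynamics [9], and the difficulty of choosing its intensity is documented in [10]. For oscillators, one can also correct the phase within the reduced model [6].

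The available theory does not cover the particle system considered here. Long-time error bounds [11–15] rest on mixing or stability of the simulated model. Our simulated model has deterministic state dynamics, is misspecified, and has a memory that diverges with $M$. The results of [16] allow the parameter noise to vanish over time, but do not control how their Monte Carlo constants depend on time. To our knowledge, neither the accuracy of a reduced-model RPF beyond the decoherence time nor the existence of an optimal particle number has been proved before.

Section 2 describes the model and the filter. Section 3 states the results, Section 4 gives an example, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. Preliminary

### 2.1. Notations

We write $\mathbb T=\mathbb R/\mathbb Z$, $\|\cdot\|$ for the distance to $0$ in $\mathbb T$, and $|\cdot|$ for the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend on the model and on fixed exponents, but not on $N$, $M$, $T$ or the noise level $\sigma$. "With high probability" (w.h.p.) means with probability tending to one, and $O_P$ denotes boundedness in probability.

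### 2.2. Oscillating reaction networks

The concentration vector $X(s)$ is a non-explosive Markov chain that jumps by $\zeta_j/N$ at rate $N\lambda_j^N(\kappa^*,X)$, for finitely many reactions $j$. The unknown constant $\kappa^*$ is an interior point of a compact interval $\Theta$. We assume $\lambda_j^N=\lambda_j+O(1/N)$ locally uniformly, with $\lambda_j$ smooth, as holds for mass-action kinetics. The reduced model is
$$\dot x=\sum_j\zeta_j\lambda_j(\kappa,x),$$
and $\Phi_\kappa^s$ denotes its flow.

**Assumption 2.1 (stable oscillation).** There is a compact set $U$ that is forward invariant under every $\Phi_\kappa$. There are a frequency $\omega(\kappa)>0$, an orbit $\gamma_\kappa:\mathbb T\to\operatorname{int}U$, and a $\mathbb T$-valued phase $\varphi_\kappa$ defined near $U$, all smooth jointly with $\kappa$, such that
$$\Phi^s_\kappa\gamma_\kappa(\vartheta)=\gamma_\kappa(\vartheta+s\omega(\kappa)),\qquad \varphi_\kappa(\gamma_\kappa(\vartheta))=\vartheta,\qquad \varphi_\kappa(\Phi^s_\kappa x)=\varphi_\kappa(x)+s\omega(\kappa).$$
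The distance $r_\kappa(x)=|x-\gamma_\kappa(\varphi_\kappa(x))|$ satisfies $r_\kappa(\Phi_\kappa^sx)\le Ce^{-cs}r_\kappa(x)$. The maps $\Phi^s_\kappa$ are Lipschitz on $U$, uniformly in $s\ge0$ and $\kappa$.

These are the standard properties of a linearly stable periodic orbit and its isochrons [17]. They hold near any such orbit if $\Theta$ is short enough. A star indicates evaluation at $\kappa^*$. The initial state is known and satisfies $r_*(X(0))\le CN^{-1/2}$.

### 2.3. The filtering problem

Write $X_i=X(i)$. We observe $Y_i=h(X_i)+W_i$ for $i\ge1$. Here $h$ is bounded and smooth, and the $W_i$ are independent standard Gaussian vectors, independent of $X$.

**Assumption 2.2 (identifiability).** We have $\omega'(\kappa^*)\ne0$. There is an integer $q$ such that, for all $\kappa\in\Theta$ and $\vartheta,\vartheta'\in\mathbb T$,
$$\sum_{i=0}^q\big|h(\gamma_\kappa(\vartheta+i\omega(\kappa)))-h(\gamma_*(\vartheta'+i\omega^*))\big|^2\ge c\big(\|\vartheta-\vartheta'\|^2+|\kappa-\kappa^*|^2\big).$$

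Thus a short noise-free record determines the phase and the parameter.

### 2.4. The regularized particle filter

The particles $(\kappa_0^l,x_0^l)$, $l\le M$, start with $x_0^l=X(0)$. Their parameters are drawn independently from a continuous positive density on $\Theta$. Step $i$ consists of four operations.

1. Replace each $x$ by $\Phi^1_\kappa x$.
2. Weight the particles in proportion to $\exp(-|Y_i-h(x)|^2/2)$.
3. Apply residual or multinomial resampling.
4. Independently replace each $\kappa$ by a draw from $\mathcal N(\kappa,\sigma^2)$ conditioned to lie in $\Theta$.

The resulting particles are $(\kappa_i^l,x_i^l)$. The rule of [1] is
$$\sigma^2=C_\eta^2\mathcal V/M,\tag{2.1}$$
where $\mathcal V$ is the prior variance and $C_\eta$ is a constant. We measure accuracy by
$$\mathrm{err}_i=\frac1M\sum_l|x_i^l-X_i|^2,\qquad \mathcal E_T=\frac1T\sum_{T<i\le2T}\mathrm{err}_i .$$

## 3. Accuracy of the RPF on long records

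Assumptions 2.1 and 2.2 hold throughout. Define the *memory* of the filter by
$$m=\lceil\sigma^{-1/2}\rceil,$$
with $m=\infty$ if $\sigma=0$. Under (2.1), $m\asymp M^{1/4}$. In $k$ steps the artificial noise moves the phase by about $\sigma k^{3/2}$, while $k$ observations resolve the phase to about $k^{-1/2}$. These two scales meet at $k=m$.

The main result shows that finitely many particles acquire the phase from the prior and then keep it.

**Theorem 3.1.** Fix $\epsilon\in(0,1/10)$ and $a>4$. There is $\rho_0>0$ such that, if $m\to\infty$ and
$$m^2\le\rho_0N,\qquad m^{3.9}\le M\le m^a,\qquad m^{1.1}\le T\le M^{1-\epsilon},$$
then $\mathcal E_T=O_P(1/m)$.

The next result shows that the memory can be too short or too long, whatever the particle number.

**Theorem 3.2.** Let $N\to\infty$ and $T\le N^a$ for a fixed $a$. Let $M\ge1$ be arbitrary.

1. If $m\to\infty$ and $T/m\to\infty$, then $\mathcal E_T\ge c/m$ w.h.p.
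2. There is $C_0$ such that, if $m^2\ge C_0N\log N$ and $T/\min(m,N)\to\infty$, then $\mathcal E_T\ge c\min(1,m/N)$ w.h.p. This includes the case $\sigma=0$.

We also need a benchmark that applies to every method.

**Proposition 3.3.** Let $N$ be large and $\sqrt N\le i\le N^a$. Let $\hat x_i$ be any function of $Y_1,\dots,Y_i$, of $\kappa^*$, and of independent randomness. Then
$$\mathbb P\big(|\hat x_i-X_i|\ge cN^{-1/4}\big)\ge c.$$

In particular, this applies to the mean of the exact filter and to a sample from it. Substituting (2.1) into the two theorems gives the answer to our question.

**Corollary 3.4.** Use the rule (2.1) with $C_\eta>0$, and let $T=\lfloor N^\tau\rfloor$ with $1<\tau<2$.

1. For a sufficiently small constant $c_0$, the choice $M=\lfloor c_0N^2\rfloor$ gives $\mathcal E_T=O_P(N^{-1/2})$.
2. If $1\ll M\ll N^2$ or $M\gg N^2\log^2N$, then $\sqrt N\,\mathcal E_T\to\infty$ in probability.
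3. If $M\ge N^4$, then $\mathcal E_T\ge c$ w.h.p. The same holds for every $M$ when $C_\eta=0$.

**Remark 3.5.** There is no conflict with [1], where time is fixed. The corollary shows that the order of limits used there matters on long records. Too many particles make the RPF fail just as the unregularized filter does.

**Remark 3.6.** The failure can be repaired by keeping $\sigma$ at the level $C/N$, with $C$ large, when $M$ grows beyond $N^2$. For any $\tau>1$, Theorem 3.1 then gives $\mathcal E_T=O_P(N^{-1/2})$ at $T=\lfloor N^\tau\rfloor$, provided $M=\lfloor N^\beta\rfloor$ with $\beta\ge2$ and $\beta>\tau$. Here $C$ may depend on $\tau$ and $\beta$.

## 4. An example

Suppose that $\omega'(\kappa^*)\ne0$ and that finitely many readings $h(\gamma_*(\vartheta+i\omega^*))$ embed the circle. Then Assumption 2.2 holds when $\Theta$ is short. Indeed, the derivative of the $i$-th reading in the direction $(\delta\vartheta,\delta\kappa)$ is
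$$(h\circ\gamma_*)'(\vartheta+i\omega^*)\,(\delta\vartheta+i\omega'(\kappa^*)\delta\kappa)+O(|\delta\kappa|).$$
For large $q$, the derivative of the whole record is therefore injective. Hence the record embeds a neighbourhood of $\{\kappa^*\}\times\mathbb T$.

Consider the Brusselator [18] with mass-action kinetics:
$$\emptyset\xrightarrow{k_1}S_1,\qquad S_1\xrightarrow{k_2}S_2,\qquad 2S_1+S_2\xrightarrow{k_3}3S_1,\qquad S_1\xrightarrow{k_4}\emptyset .$$
For $k_1=k_3=k_4=1$, it has a supercritical Hopf bifurcation at $k_2=2$, with angular frequency $1$. Take $k_2$ slightly above $2$, and let $h(x)=x_1$ near the orbit.

After centring and rescaling, the signal is $C^1$-close to a sinusoid, so two consecutive readings embed the circle. Multiplying all rate constants by a common factor multiplies the frequency by that factor. Therefore $\sum_jk_j\,\partial\omega/\partial k_j=\omega>0$, and at least one of the four constants changes the frequency. With that constant as $\kappa$, all our results apply.

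## 5. Conclusion

For an oscillator, the artificial noise of an RPF can supply the phase diffusion that model reduction discards. Under the rule (2.1), this makes $N^2$ the optimal order of the particle number, up to a factor $\log^2N$.

We have treated one unknown constant and a purely deterministic reduced model. For $M\gg N^2$ we have proved only lower bounds. In particular, we do not claim that $N^4$ is the smallest particle number at which tracking fails completely. We also do not know whether the horizon $M^{1-\epsilon}$ in Theorem 3.1 can be extended.

## Appendix A. The proofs

The central object is the filter's estimate of the likelihood, divided by the likelihood of the true trajectory. Accurate particles force this ratio to be large, whereas its unbiasedness limits how large it can be. This gives the lower bounds (A.3). For the upper bound, we compare particle paths with a linear Gaussian model on windows slightly longer than $m$ (A.4, A.5). We then argue by induction over the windows (A.6).

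We use Freedman's inequality [19]: a martingale started at zero, with jumps at most $K$ and predictable quadratic variation at most $v$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2Ky))$.

Set $\Lambda=\log m$ in the proof of Theorem 3.1, and $\Lambda=\log N$ in the other proofs.

### A.1. The true process and the simulated paths

Let $\mathcal X$ be the event that
$$\sup_{0\le s\le1}|X(i+s)-\Phi_*^sX_i|\le\Lambda N^{-1/2}\qquad\text{for all }i\le3T.$$
Write $\varphi_i^*=\varphi_*(X_i)=\varphi_0^*+i\omega^*+b_i$. Here $b$ is the real-valued lift with $b_0=0$, stopped when $X$ leaves $U$.

**Lemma A.1.** We have $\mathbb P(\mathcal X^c)\le CTe^{-c\Lambda^2}\to0$. On $\mathcal X$, the process stays in $U$ and $r_*(X_i)\le C\Lambda N^{-1/2}$. Before the exit, $b$ is the sum of a drift of rate $O(1/N)$ and a martingale. This martingale has jumps $O(1/N)$, and its predictable quadratic variation grows at a rate between $c/N$ and $C/N$.

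*Proof.* The one-step estimate follows from Freedman's inequality and Gronwall's lemma. For a fixed large $q_1$, it gives
$$r_*(X_{i+q_1})\le\tfrac12r_*(X_i)+C\Lambda N^{-1/2},$$
which we iterate. For $b$, apply Dynkin's formula and the identity $\sum_j\lambda_j\nabla\varphi_*\cdot\zeta_j=\omega^*$. The same identity and Cauchy–Schwarz give $\sum_j\lambda_j(\nabla\varphi_*\cdot\zeta_j)^2\ge(\omega^*)^2/\sum_j\lambda_j$. ∎

Thus, given a past on which the bounds defining $\mathcal X$ hold, the martingale increment over $k\le N$ steps has variance of order $k/N$ and fourth moment $O(k^2/N^2)$. When $\Lambda=\log N$, the exit is too unlikely to affect these estimates.

A *free path* is a sequence $(\kappa_i,x_i)_{i\ge n}$ generated by operations 1 and 4 of the algorithm alone.

**Lemma A.2.**

(a) Along a free path,
$$|x_i-\Phi_{\kappa_n}^{i-n}x_n|\le C\sum_{n\le j<i}|\kappa_j-\kappa_n|,$$
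$$\varphi_{\kappa_i}(x_i)=\varphi_{\kappa_{i-1}}(x_{i-1})+\omega(\kappa_{i-1})+O(|\kappa_i-\kappa_{i-1}|).$$

(b) For every starting point and every $\lambda$, the mean of $\cosh\lambda(\kappa_{n+k}-\kappa_n)$ is at most $e^{Ck\lambda^2\sigma^2}$.

(c) Put $D(\kappa,x)=\sum_{i=1}^k|h(\Phi_\kappa^ix)-h(X_{n+i})|^2$. On $\mathcal X$, for $n+k\le3T$ and $(\kappa,x)\in\Theta\times U$,
$$k|\kappa-\kappa^*|^2+\sum_{i=1}^k\|\varphi_\kappa(x)+i\omega(\kappa)-\varphi_{n+i}^*\|^2\le CD(\kappa,x)+C(1+k\Lambda^2/N).$$

*Proof.* (a) Telescope, using the uniform Lipschitz bound on the flow. The second formula follows from the definition of the phase.

(b) Every exponential tilt of a truncated normal law has variance at most $\sigma^2$. Hence the centred increment is sub-Gaussian with parameter $\sigma$. Its mean $\delta$ points away from the nearer endpoint of $\Theta$, and $|\delta|\le C\sigma e^{-\ell^2/2\sigma^2}$, where $\ell$ is the distance to that endpoint.

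Let $y=\kappa_i-\kappa_n$. If $\delta y>0$, then $|y|\le\ell$, so in all cases $(\delta y)_+\le C\sigma^2$. It follows that
$$\log\cosh\lambda(y+\delta)-\log\cosh\lambda y\le\lambda^2\big((\delta y)_++\delta^2/2\big)\le C\lambda^2\sigma^2.$$
Now iterate over the $k$ steps.

(c) The point $\Phi_\kappa^ix$ is within $Ce^{-ci}$ of $\gamma_\kappa(\varphi_\kappa(x)+i\omega(\kappa))$. For $l\le q$, the point $X_{n+i+l}$ is within $C\Lambda N^{-1/2}$ of $\gamma_*(\varphi^*_{n+i}+l\omega^*)$. Sum Assumption 2.2 over $i\le k-q$. ∎

### A.2. The likelihood estimate

For a state $x$ at time $i$, put
$$d_i=h(x)-h(X_i),\qquad g_i(x)=\exp(d_i\cdot W_i-|d_i|^2/2).$$
The filter's weights are proportional to $g_i$. Define $L_{n,j}=\prod_{n<i\le j}g_i(x_i)$ along a path. Let $\hat Z_{n,j}$ be the product, over $n<i\le j$, of the average of $g_i$ over the particles before resampling.

We write $\hat\pi_j$ for the average over the particles at time $j$, or over their ancestral paths. We use three expectations.

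- $\mathsf E$ averages over a free path started from $\hat\pi_n$, with the data $(X,W)$ fixed.
- $\mathbb E_n^{\mathcal D}$ conditions on all the data and on the particles up to time $n$.
- $\mathbb E_n^X$ conditions on $X$, on $W_1,\dots,W_n$, and on the particles up to time $n$.

Under $\mathbb E_n^X$, both $\hat Z_{n,j}$ and $\mathsf EL_{n,j}$ are mean-one martingales in $j$. The next lemma is the standard unbiasedness property [11], together with a variance bound.

**Lemma A.3.** Let $\Psi\ge0$ be a bounded function of a path on $[n,s]$, possibly depending on the data. Put
$$\psi_j=\mathsf E[L_{j,s}\Psi\mid\text{path up to }j],\qquad V_j=\hat Z_{n,j}\hat\pi_j(\psi_j).$$
Given the data, $V_j$ is a martingale. In particular,
$$\mathbb E_n^{\mathcal D}[\hat Z_{n,s}\hat\pi_s(\Psi)]=\mathsf E[L_{n,s}\Psi].\tag{A.1}$$
If $\psi_j\le K_j$, with $K_j$ determined by the data, then
$$\mathbb P_n^{\mathcal D}\Big(\min_{n\le j\le s}V_j<V_n/2\Big)\le\frac6{MV_n}\sum_{j=n+1}^sK_j\,\mathbb E_n^{\mathcal D}\hat Z_{n,j}.\tag{A.2}$$

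*Proof.* Given the data and the particles up to time $j-1$, the factor $\hat Z_{n,j}$ is known and the new particles are independent. So $V_j$ is a sum of independent variables in $[0,\hat Z_{n,j}K_j/M]$. Unbiased resampling gives it mean $V_{j-1}$, and its variance is at most $\hat Z_{n,j}K_jV_{j-1}/M$. Stop when $|V_j-V_n|>V_n/2$ and apply Chebyshev's inequality. ∎

**Lemma A.4.** There is $\theta\in(0,1)$ with the following property. Let $2\le k\le\theta m$ and $\mathsf S\subset\Theta\times U$. Put $D=\inf_{\mathsf S}D(\kappa,x)$ and $Z=\mathsf E[L_{n,n+k};\ (\kappa_n,x_n)\in\mathsf S]$. Then
$$\mathbb E_n^XZ^{1/4}\le k^Ce^{-D/32}.$$

*Proof.* Write the vector of discrepancies along the path as $d+w$. Here $d=d(\kappa_n,x_n)$ comes from the unperturbed trajectory, so that $|d|^2=D(\kappa_n,x_n)$. By Lemma A.2(a),
$$|w|^2\le Ck^2\sum_{j<k}|\kappa_{n+j}-\kappa_n|^2.$$
Since $\sigma^2k^4\le C\theta^4$, Lemma A.2(b) and Jensen's inequality give $\mathsf Ee^{2|w|^2}\le2$ for small $\theta$.

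Let $W$ denote the noise vector of the block, and put $F=\sup_{\Theta\times U}(d\cdot W-|d|^2/4)$. The inequality $-d\cdot w\le|d|^2/8+2|w|^2$ gives
$$Z\le e^{F-D/8}Z',\qquad Z'=\mathsf E\exp\big(w\cdot W+\tfrac32|w|^2\big),\qquad \mathbb E_n^XZ'\le2.$$

The vectors $d$ have norm at most $C\sqrt k$, and depend on $(\kappa,x)$ with Lipschitz constant $Ck^{3/2}$. They therefore admit a $1/k$-net of size $k^C$. Replacing $d$ by a net point changes $d\cdot W-|d|^2/4$ by at most $|W|/k+C$. Since $\exp(d\cdot W/2-|d|^2/8)$ has mean one, summing over the net gives $\mathbb E_n^Xe^{F/2}\le k^C$. Cauchy–Schwarz completes the proof. ∎

### A.3. Proofs of the lower bounds

Let $p_i$ and $\bar d_i$ be the averages of $|d_i|^2$ and $d_i$ over the particles before resampling. Jensen's inequality gives
$$-\log\hat Z_{n,j}\le\sum_{n<i\le j}\big(\tfrac12p_i-\bar d_i\cdot W_i\big),\qquad|\bar d_i|^2\le p_i.\tag{A.3}$$
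Every normalized weight is at least $e^{-C(1+|W_i|)}/M$, so $\mathbb E_{i-1}^X\mathrm{err}_i\ge cp_i$. On $\mathcal X$ the errors are bounded, and hence $\mathbb E_{i-1}^Xe^{-\mathrm{err}_i}\le e^{-cp_i}$. The resulting supermartingale yields
$$\sum_{T<i\le2T}p_i\le CT\mathcal E_T+O_P(1).\tag{A.4}$$

*Proof of Theorem 3.2(1).* Fix $X\in\mathcal X$ and a block $(n,n+m]$. We first show that, for a small constant $\alpha$ and every starting point of a free path,
$$\frac1m\sum_{i=n+1}^{n+m}\mathsf P\big(|x_i-X_i|>\alpha m^{-1/2}\big)\ge c.\tag{A.5}$$
Choose an interval around $\kappa^*$, interior to $\Theta$, on which $|\omega'|\ge c$.

Suppose $\kappa_n$ lies in this interval. By Lemma A.2(a),
$$\varphi_{\kappa_n}(x_i)=\varphi_{\kappa_n}(x_n)+(i-n)\omega(\kappa_n)+\omega'(\kappa_n)\sum_{n\le j<i}(\kappa_j-\kappa_n)+O_P(1/m).$$
The truncation of the noise is negligible here. For $i-n\ge m/2$, the sum is Gaussian with standard deviation of order $m^{-1/2}$. Since $\varphi_{\kappa_n}$ is Lipschitz, (A.5) follows.

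Suppose instead that $\kappa_n$ lies outside the interval. Lemma A.2(c) gives $D(\kappa_n,x_n)\ge cm$. By parts (a) and (b), the free path stays within $O_P(m^{-1/2})$ of the unperturbed trajectory. It is therefore at distance at least $c$ from $X_i$ for a positive fraction of the times. This proves (A.5).

Let $u_i$ be the fraction of particles with $|x_i^l-X_i|>\alpha m^{-1/2}$. Integrating (A.1) over $W$ and using (A.5) gives $\sum_i\mathbb E_n^X[\hat Z_{n,i}u_i]\ge cm$.

Suppose that $\mathbb P_n^X(\sum_ip_i>\eta)\le\eta$, where the sum is over the block. Stop the martingale in (A.3) just before $\sum p_i$ exceeds $\eta$. This gives
$$\mathbb E_n^X(\hat Z_{n,i}-1)_+=\mathbb E_n^X(1-\hat Z_{n,i})_+\le3\sqrt\eta.$$
For a small fixed $\eta$, we conclude that $\sum_i\mathbb E_n^Xu_i\ge cm$. Since $\mathrm{err}_i\ge\alpha^2u_i/m$, whether or not the supposition holds we have
$$\mathbb E_n^X\min\Big\{1,\sum_i(\mathrm{err}_i+p_i)\Big\}\ge c.$$
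Apply the martingale law of large numbers to the $\lfloor T/m\rfloor$ blocks, and then (A.4). ∎

*Proof of Theorem 3.2(2).* Use blocks of length $k=3k'$, with $k'=\lfloor\min(\theta m,\theta'N)/3\rfloor$ and $\theta'$ small. For the block starting at $n$, let $D$ be the infimum of $D(\kappa,x)$ over $\Theta\times U$, and put
$$D'=\sum_{i=1}^{k'}\|b_{n+i+2k'}-2b_{n+i+k'}+b_{n+i}\|^2.$$
Second differences annihilate the phase of every unperturbed trajectory. Lemma A.2(c) therefore gives
$$D\ge cD'-C(1+k\Lambda^2/N).$$

Use Lemma A.1 and the inequalities $y^2-4y^4\le\|y\|^2\le y^2$. Given the past, $D'$ has mean at least $ck^2/N$ and second moment at most $Ck^4/N^2$. By the Paley–Zygmund inequality, $D'\ge ck^2/N$ with conditional probability at least $c$. Hence, w.h.p., the sum of $D$ over the complete blocks in $(T,2T]$ is at least $cTk/N$.

By (A.1) and Jensen's inequality, the bound of Lemma A.4 also holds for $\hat Z_{n,n+k}^{1/4}$. Multiply over the blocks and use Markov's inequality. The product $\hat Z$ over all complete blocks then satisfies, w.h.p.,
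$$-\log\hat Z\ge cTk/N-C(T/k)\log k\ge c'Tk/N,$$
provided $C_0$ is large. On the other hand, (A.3) and the exponential martingale give $-\log\hat Z\le\sum p_i+O_P(1)$. Now apply (A.4). ∎

*Proof of Proposition 3.3.* Take $T=i$ in Lemma A.1. Put $k=\lfloor\eta\sqrt N\rfloor$ and $n=i-k$, and condition on the past up to time $n$.

Compare the true law with the law under which the next $k$ observations are $h(\Phi_*^{j-n}X_n)+W_j$. Their relative entropy is
$$\tfrac12\sum_j\mathbb E|h(X_j)-h(\Phi_*^{j-n}X_n)|^2\le C(k^2+k\Lambda^2)/N\le C\eta^2+o(1).$$
Under the second law, $\hat x_i$ is independent of $b_i-b_n$.

Apply Paley–Zygmund to the difference of two independent copies of $b_i-b_n$. It shows that, modulo one, this increment lies at distance at least $c\sqrt{k/N}$ from any given point with probability at least $c$. These constants do not depend on $\eta$.

We may replace $\hat x_i$ by a nearest point of $U$, on which $\varphi_*$ is Lipschitz. Pinsker's inequality with a small $\eta$ completes the proof. ∎

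### A.4. A linear Gaussian reference model

From now on we assume the hypotheses of Theorem 3.1. Put
$$t=m\lceil\Lambda^2\rceil,\qquad a_i=(h\circ\gamma_*)'(\varphi_i^*),\qquad\varsigma=m^2\sigma\omega'(\kappa^*).$$
Then $|\varsigma|\asymp1$. On $\mathcal X$, Assumption 2.2 gives $\sum_{l=i}^{i+q}|a_l|^2\ge c$.

Let $\beta_l=\sqrt m\max_{lm\le i\le(l+1)m}|b_i-b_{lm}|$. We add to $\mathcal X$ the requirement that $\beta_l\le\Lambda$ for all blocks up to time $3T$. Because $m^2\le\rho_0N$, Freedman's inequality shows that $\mathcal X$ still holds w.h.p. It also gives $\mathbb E[e^{c\beta_l^2/\rho_0};\mathcal X]\le C$. By convexity, the same bound holds for
$$B_j=\sum_le^{-c_1|l-j/m|}\beta_l,$$
where $c_1>0$ is a small constant.

The *reference path* $\tilde z_i=(\tilde e_i,\tilde v_i)$ is driven by standard Gaussian variables $\xi_i$:
$$\tilde e_i=\tilde e_{i-1}+\frac{\tilde v_{i-1}}m-\sqrt m\,(b_i-b_{i-1}),\qquad\tilde v_i=\tilde v_{i-1}+\frac{\varsigma\,\xi_i}{\sqrt m}.$$
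Its weight is
$$\tilde L_{n,j}=\prod_{n<i\le j}\exp\Big(\frac{\tilde e_i\,a_i\cdot W_i}{\sqrt m}-\frac{|a_i|^2\tilde e_i^2}{2m}\Big).$$
Let $H_{n,j}(z)$ be the mean of $\tilde L_{n,j}$ over $\xi$ when $\tilde z_n=z$. Let $\pi_j^{n,z}$ be the corresponding normalized weighted law of $\tilde z_j$. Then
$$H_{n,s}(z)=H_{n,j}(z)\,\pi_j^{n,z}(H_{j,s}).$$

The next lemma is a form of Kalman filter stability [20]. We prove it because we need uniformity in $m$ and an explicit moment exponent.

**Lemma A.5.** On $\mathcal X$, let $n\le j$ and $j+m\le s\le3T$. Then
$$\pi_j^{n,z}=\mathcal N(\mu+Az,\Sigma),\qquad H_{j,s}(z)=(\sup H_{j,s})\,e^{-(z-\nu)^\top J(z-\nu)/2},$$
where $|A|\le Ce^{-c(j-n)/m}$, $\Sigma\le CI$ and $cI\le J\le CI$.

Given $X$, the vectors $\mu$ and $\nu$ are independent and Gaussian. Their means have norm at most $CB_j$, and their covariances are at most $\Sigma$ and $J^{-1}$, respectively.

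Moreover, if $\rho_0$ is small enough, then
$$S(n,j,s):=\sup_{|Az|\le1}\frac{\sup H_{j,s}}{\pi_j^{n,z}(H_{j,s})}\qquad\text{satisfies}\qquad\mathbb E\big[S(n,j,s)^{1-\epsilon/2};\mathcal X\big]\le C.\tag{A.6}$$

*Proof.* Put $u_i=\tilde e_i+\sqrt m(b_i-b_j)$ and $y_i=W_i+a_i(b_i-b_j)$. Then $u_i=u_{i-1}+\tilde v_{i-1}/m$, and the weight is proportional to $\exp(-\frac12\sum|y_i-a_iu_i/\sqrt m|^2)$. When $y=0$, the weighted mean path minimizes the energy
$$\sum_i\Big(\frac{|a_i|^2u_i^2}m+\frac{m(\tilde v_i-\tilde v_{i-1})^2}{\varsigma^2}\Big).$$

We use two facts about this energy. First, its minimum from a point $z$ is at most $C|z|^2$: steer to zero in $m$ steps, or keep $\tilde v$ constant if fewer steps remain.

Second, on any $m$ consecutive steps, $\max|(u_i,\tilde v_i)|^2$ is at most $C$ times the energy of those steps. Indeed, the second term controls the distance of $\tilde v$ from a constant and of $u$ from an affine function. The first term then controls that affine function, because $\sum_{l=i}^{i+q}|a_l|^2\ge c$.

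Along a minimizer, the energy remaining after a block is thus at most $C$ times the energy of that block. Minimizers therefore decay like $Ce^{-ck/m}|z|$ after $k$ steps, uniformly in the starting and terminal times. This proves the bound on $A$. It also proves the bounds on $J$, since $z^\top Jz$ is the minimal energy on $[j,s]$.

Under the weighted law, the path is a Gaussian Markov chain. Its linear transition maps are those of the minimizers, and its one-step noise has variance at most $\varsigma^2/m$. Summing the decay estimate gives $\Sigma\le CI$. Likewise, under the weighted law on $[n,j]$,
$$|\operatorname{Cov}(\tilde z_j,u_i)|\le Ce^{-c(j-i)/m}.$$

Let $u^z$ be the minimizer from $z$ on $[j,s]$. The Gaussian conditioning formulas give
$$\mu=A\binom{\sqrt m(b_n-b_j)}0+\sum_{n<i\le j}\operatorname{Cov}(\tilde z_j,u_i)\frac{a_i\cdot y_i}{\sqrt m},\qquad z^\top J\nu=\sum_{j<i\le s}u_i^z\,\frac{a_i\cdot y_i}{\sqrt m}.$$
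The decay estimates bound the contributions of $b$ by $CB_j$. The contributions of $W$ involve disjoint sets of times, so they are independent.

The second formula gives $\operatorname{Var}(z^\top J\nu)\le z^\top Jz$, that is, $\operatorname{Cov}\nu\le J^{-1}$. For $\mu$, let $K$ be the posterior covariance of the path and $O$ the observation matrix. The inequality $KO^\top OK\le K$ gives $\operatorname{Cov}\mu\le\Sigma$.

Finally, the ratio in (A.6) equals
$$\det(I+\Sigma J)^{1/2}\exp\Big(\tfrac12\big|(\Sigma+J^{-1})^{-1/2}(\mu+Az-\nu)\big|^2\Big).$$
Hence $S\le C\exp(\frac12(|\Gamma|+CB_j+C)^2)$, where, given $X$, $\Gamma$ is a centred Gaussian vector with covariance at most $I$. Now use $(y+y')^2\le(1+\epsilon/4)y^2+(1+4/\epsilon)y'^2$ and the exponential moment of $B_j^2$. ∎

Write $H_j=H_{j,3T}$ and $S_{n,j}=S(n,j,3T)$. We call the data *good* if $\mathcal X$ holds and, for all $n\le2T+t$, $n\le j\le n+2t$ and $z$,
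$$|\mu|+|\nu|\le C\Lambda,\qquad S_{n,j}\le e^{C\Lambda^2},\qquad\log H_{n,j}(z)\ge-\Lambda^C(1+|z|^2).\tag{A.7}$$
Here $\mu$ and $\nu$ refer to the triple $(n,j,3T)$.

The data are good w.h.p. The first two bounds follow from Lemma A.5 and a union bound. For the third, Jensen's inequality bounds $\log H_{n,j}(z)$ below by the mean of $\log\tilde L_{n,j}$. Its noise term is a combination of three Gaussian sums with polylogarithmic variances.

For $n=0$ and $z=0$, the same argument and Doob's inequality give
$$\max_{j\le m}1/H_{0,j}(0)=O_P(1).\tag{A.8}$$

### A.5. Comparison with the reference model

Give a particle $(\kappa,x)$ at time $i$ the coordinates $z=(e,v)$, where
$$e=\sqrt m\,(\varphi_\kappa(x)-\varphi_i^*),\qquad v=m^{3/2}\omega'(\kappa^*)(\kappa-\kappa^*).$$
The phase difference is taken in $(-\frac12,\frac12]$. Put $R=m^{0.001}$. The *box* consists of the points with $|z|\le R$ and $r_\kappa(x)\le m^{-0.99}$.

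Consider a path on $[n,j]$, with $j\le n+2t$. Its reference path starts at $z_n$ and is driven by $\xi_i=(\kappa_i-\kappa_{i-1})/\sigma$. Put $\delta_i=d_i-a_i\tilde e_i/\sqrt m$. The path is *regular* if it starts in the box and, for all $n<i\le j$,
$$|\xi_i|\le m^{0.01},\qquad\Big|\sum_{n<l\le i}\xi_l\Big|\le m^{0.51},\qquad\Big|\sum_{n<l\le i}\delta_l\cdot W_l\Big|\le m^{-1/4}.\tag{A.9}$$

On $\mathcal X$, the first two conditions give $|\tilde z_i|\le m^{0.02}$, and $v_i=\tilde v_i$. By Lemma A.2(a),
$$|e_i-\tilde e_i|\le C\sqrt m\,t\,(\sigma m^{0.01}+m^{-2.96})\le m^{-0.48}.$$
The contraction argument of Lemma A.1 gives
$$r_{\kappa_i}(x_i)\le Ce^{-c(i-n)}m^{-0.99}+C\sigma m^{0.01}.$$
A Taylor expansion along the orbit now yields $|\delta_i|\le m^{-0.95}$ and $|x_i-X_i|^2\le C(1+\tilde e_i^2)/m$.

Together with the third condition in (A.9), these estimates give, uniformly on regular paths,
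$$L_{i,j}=(1+o(1))\tilde L_{i,j}\qquad(n\le i\le j).\tag{A.10}$$
On these paths the truncation changes the density of the $\xi_i$ only by a factor $1+o(1)$.

Let $\tilde{\mathsf E}$ denote averaging over $\hat\pi_n$ and untruncated Gaussian $\xi_i$. Put
$$\bar Z_{n,j}=\hat\pi_n(H_{n,j}1_{\rm box}),\qquad U_n=\hat\pi_n(H_n1_{\rm box}).$$
Let $\mathcal A_n$ be the event that, for all $n+m\le j\le n+2t$,
$$\mathsf E[L_{n,j};\text{not regular}]+\tilde{\mathsf E}[\tilde L_{n,j};\text{starts in the box, not regular}]\le e^{-R}\bar Z_{n,j}.\tag{A.11}$$

**Lemma A.6.** The event $\mathcal A_0$ holds w.h.p. For $1\le n\le2T+t$, the probability that the data are good, all particles at time $n$ are in the box, and $\mathcal A_n$ fails is at most $e^{-m^{0.005}}$.

*Proof.* Consider paths starting in the box. Fix $X$ and integrate over the future $W_i$. Each weight has mean one, and acts by shifting the means of the $W_i$.

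The first two conditions in (A.9) fail with probability at most $e^{-m^{0.016}}$. When they hold, the sum in the third condition is Gaussian under either shifted law, with mean at most $m^{-0.4}$ and variance at most $m^{-0.89}$.

So the irregular paths starting in the box have expected total weight at most $e^{-m^{0.015}}$. By Markov's inequality, their weight is at most $e^{-m^{0.01}}$ for all $j$, outside an event of probability at most $e^{-m^{0.005}}$. If all particles are in the box, (A.7) gives $\bar Z_{n,j}\ge e^{-m^{0.003}}$. This proves the second claim.

At time zero, w.h.p. a fraction at least $cm^{-3/2}$ of the particles lie in the box and have $|z|\le1$. Thus $\bar Z_{0,j}\ge e^{-\Lambda^C}$.

It remains to treat the initial particles outside the box. They have $|v|\ge R/2$. We claim that, with $k=\lfloor\theta m\rfloor$, they satisfy $D(\kappa,X_0)\ge cR^2$.

If $|\kappa-\kappa^*|\ge m^{-0.4}$, this follows from the first term in Lemma A.2(c). Otherwise $|\omega(\kappa)-\omega^*|\asymp|\kappa-\kappa^*|$, and
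$$\sum_{i\le k}\|i(\omega(\kappa)-\omega^*)\|^2\ge c\min(m,v^2).$$
The claim again follows from Lemma A.2(c), because $\sum_{i\le k}b_i^2\le\Lambda^2$ and $\|\varphi_\kappa(X_0)-\varphi_0^*\|\le C|\kappa-\kappa^*|$.

By Lemma A.4, the mean weight of the paths starting from these particles is w.h.p. at most $e^{-cR^2}$ at time $k$. This weight is a nonnegative martingale in time. By the maximal inequality, w.h.p. it stays below $e^{-cR^2/2}$ afterwards. ∎

### A.6. Proof of Theorem 3.1 by induction over windows

Let $n$ run through the multiples of $t$. Apply Lemma A.3 on $[n,n+t]$ with
$$\Psi=H_{n+t}(\tilde z_{n+t})\,1_{\rm regular}.$$
Let $\mathcal B_n$ be the event that $V_j\ge V_n/2$ throughout this window.

Let $\mathcal G_n$ be the event that the following all hold, with $n'$ ranging over multiples of $t$:

- the data are good;
- $\mathcal A_{n'}$ holds for $n'\le n$, and $\mathcal B_{n'}$ holds for $n'<n$;
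- all particles are in the box at the times $t\le n'\le n$.

**Step 1: consequences of $\mathcal A_n$.** For $j\ge n+t$, Lemma A.5 gives $|Az|\le1$ throughout the box. Hence
$$\bar Z_{n,j}\sup H_j\le S_{n,j}U_n.\tag{A.12}$$
On good data and $\mathcal A_n$, estimates (A.10)–(A.12) give
$$V_n=(1+o(1))U_n,\qquad\psi_j\le2\sup H_j,$$
and
$$\mathbb E_n^{\mathcal D}\hat Z_{n,j}\le2\bar Z_{n,j}\qquad(n+m\le j\le n+2t).\tag{A.13}$$

**Step 2: the particles return to the box.** On $\mathcal G_n\cap\mathcal B_n$,
$$\hat Z_{n,j}\ge\frac{U_n}{5\sup H_j}\qquad(n\le j\le n+t).\tag{A.14}$$
In particular, $\hat Z_{n,n+t}\ge\bar Z_{n,n+t}/(5S_{n,n+t})$.

Apply (A.1) to the paths that are irregular or have $|\tilde z_{n+t}|>R/2$. By (A.11) and Lemma A.5, their total mean weight is at most $(e^{-R}+2e^{-cR^2})\bar Z_{n,n+t}$. The probability that $\mathcal G_n\cap\mathcal B_n$ holds and such a particle exists is therefore at most $CMe^{C\Lambda^2-R}$.

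If none exists, all particles are in the box at time $n+t$. Moreover, $H_{n+t}(z)=(1+o(1))H_{n+t}(\tilde z)$ for each of them, so
$$\hat Z_{n,n+t}\,U_{n+t}\ge U_n/5.\tag{A.15}$$
By Lemma A.6, $(\mathcal G_n\cap\mathcal B_n)\setminus\mathcal G_{n+t}$ has probability smaller than every power of $1/m$.

**Step 3: the induction step.** Let $n\ge t$. On $\mathcal G_n$, combine (A.2) with (A.15) for the preceding window:
$$\mathbb P_n^{\mathcal D}(\mathcal B_n^c)\le\frac C{MU_{n-t}}\sum_{j=n+1}^{n+t}\sup H_j\;\mathbb E_n^{\mathcal D}\hat Z_{n-t,j}.$$
Take the conditional expectation at time $n-t$, and use (A.13) and (A.12). For good data this gives
$$\mathbb P(\mathcal G_n\setminus\mathcal B_n\mid X,W)\le\min\Big\{1,\frac CM\sum_{j=n+1}^{n+t}S_{n-t,j}\Big\}.$$
Since $\min(1,y)\le y^{1-\epsilon/2}$ and this power is subadditive, (A.6) yields
$$\mathbb P(\mathcal G_n\setminus\mathcal B_n)\le CtM^{-1+\epsilon/2}.$$
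The sum over all windows up to time $2T$ is at most $CM^{-\epsilon/2}$.

**Step 4: the first window.** The initial particles with $|z|\le1$ give, w.h.p.,
$$U_0\ge cm^{-3/2}H_0(0)/S_{0,0}.$$
Also $\sup H_j\le S_{0,j}H_0(0)/H_{0,j}(0)$. On $\mathcal G_0$, the bound (A.2) therefore becomes
$$\mathbb P_0^{\mathcal D}(\mathcal B_0^c)\le O_P\Big(\frac{m^{3/2}}M\Big)\sum_{j\le t}S_{0,j}\,\frac{\mathsf EL_{0,j}}{H_{0,j}(0)}.$$

For $j\le m$, the last ratio is $O_P(1)$ uniformly in $j$, by (A.8) and the maximal inequality for $\mathsf EL_{0,j}$. For $j>m$, it is at most $2S(0,0,j)$, by (A.13).

By (A.6) and Cauchy–Schwarz, the products $S_{0,j}S(0,0,j)$ have bounded moments of order $0.475$. So the sum is $O_P(m^{2.2})$. Since $M\ge m^{3.9}$, we obtain $\mathbb P(\mathcal G_0\setminus\mathcal B_0)\to0$.

Steps 2–4 show that, w.h.p., $\mathcal G_n\cap\mathcal B_n$ holds for every window up to time $2T$.

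**Step 5: the error.** Let $T<i\le2T$, and choose $n\ge t$ with $n<i\le n+t$. Trace the ancestral paths back to time $n-t$. On $\mathcal G_n\cap\mathcal B_n$, inequalities (A.12), (A.14) and (A.15) give
$$\hat Z_{n-t,i}\ge\frac{\bar Z_{n-t,i}}{25S_{n-t,i}}.$$
By (A.1) and (A.11), the expected fraction of irregular paths on this event is at most $25e^{C\Lambda^2-R}$.

For a small constant $\lambda>0$, equations (A.1) and (A.10) and Lemma A.5 give
$$\mathbb E\big[\hat\pi_i(e^{\lambda\tilde e_i^2}1_{\rm regular});\,\mathcal G_n\cap\mathcal B_n\,\big|\,X,W\big]\le CS_{n-t,i}\,e^{C|\mu|^2},$$
where $\mu$ refers to the interval $[n-t,i]$. By Jensen's inequality,
$$\lambda\hat\pi_i(\tilde e_i^21_{\rm regular})\le\log\big(1+\hat\pi_i(e^{\lambda\tilde e_i^2}1_{\rm regular})\big).$$
A second application of Jensen's inequality, together with $|x_i-X_i|^2\le C(1+\tilde e_i^2)/m$ on regular paths, gives
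$$\mathbb E[\mathrm{err}_i;\,\mathcal G_n\cap\mathcal B_n]\le\frac Cm\,\mathbb E\big[1+\log S_{n-t,i}+|\mu|^2;\,\mathcal X\big]\le\frac Cm.$$
Averaging over $i$ and applying Markov's inequality proves the theorem. ∎

## References

1. Z. Fang, A. Gupta and M. Khammash, *Convergence of regularized particle filters for stochastic reaction networks*, arXiv:2110.07746.
2. G. Kitagawa, *A self-organizing state-space model*, J. Amer. Statist. Assoc. 93 (1998).
3. J. Liu and M. West, *Combined parameter and state estimation in simulation-based filtering*, in Sequential Monte Carlo Methods in Practice, Springer, 2001.
4. P. Gaspard, *The correlation time of mesoscopic chemical clocks*, J. Chem. Phys. 117 (2002).
5. P. C. Bressloff and J. N. MacLaurin, *Phase reduction of stochastic biochemical oscillators*, SIAM J. Appl. Dyn. Syst. 19 (2020).
6. G. Minas and D. A. Rand, *Long-time analytic approximation of large stochastic oscillators: simulation, analysis and inference*, PLoS Comput. Biol. 13 (2017).
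7. R. J. Fitzgerald, *Divergence of the Kalman filter*, IEEE Trans. Automat. Control 16 (1971).
8. A. J. Viterbi, *Principles of Coherent Communication*, McGraw-Hill, 1966.
9. A. Arnold, *When artificial parameter evolution gets real: particle filtering for time-varying parameter estimation in deterministic dynamical systems*, arXiv:2204.00074.
10. Z. Fang, A. Gupta and M. Khammash, *Effective filtering approach for joint parameter-state estimation in SDEs via Rao-Blackwellization and modularization*, arXiv:2311.00836.
11. P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.
12. F. Le Gland and N. Oudjane, *Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters*, Ann. Appl. Probab. 14 (2004).
13. R. Douc, E. Moulines and J. Olsson, *Long-term stability of sequential Monte Carlo methods under verifiable conditions*, Ann. Appl. Probab. 24 (2014).
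14. D. Crisan and J. Míguez, *Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models*, arXiv:1603.09005.
15. P. Del Moral and M. Gerber, *A perturbation theory for Feynman–Kac models and their particle interpretations*, arXiv:2610.21587.
16. Y. Chen, M. Gerber, C. Andrieu and R. Douc, *Self-organizing state-space models with artificial dynamics*, arXiv:2409.08928.
17. J. Guckenheimer, *Isochrons and phaseless sets*, J. Math. Biol. 1 (1975).
18. I. Prigogine and R. Lefever, *Symmetry breaking instabilities in dissipative systems II*, J. Chem. Phys. 48 (1968).
19. D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3 (1975). For continuous time, see G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*, Wiley, 1986, Appendix B.
20. B. D. O. Anderson and J. B. Moore, *Optimal Filtering*, Prentice-Hall, 1979.
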